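# GUE fluctuations around typicality cost two T gates per bath qubit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Haar random state of $V$ qubits, the reduced density matrix of $v$ qubits fluctuates around the totally mixed state according to the Gaussian unitary ensemble (GUE). We determine how many non-Clifford gates this law requires when unitary invariance is weakened to Clifford invariance. We consider convergence in law of finitely many matrix elements, for a fixed or growing sub-system, as the number $B=V-v$ of bath qubits diverges. A Clifford invariant ensemble prepared from $|0\cdots0\rangle$ by unitary circuits of Clifford gates and Pauli rotations needs at least $(2-o(1))B$ rotations, whatever their angles. Random Clifford circuits doped with T gates attain this bound, with a cutoff. After $2B+y\sqrt{2B}$ T gates the fluctuations are GUE, with the Haar variance multiplied by the normal distribution function $\Phi(y)$. More generally, we obtain the limit law in random doped circuits for any initial pure state, any fixed non-Clifford angle and any diverging number of gates.

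---

**Introduction.—** Typicality states that a generic pure state of a large system looks thermal on small sub-systems [1]. Bauer, Bernard and Jin [2] described the next order. If the dynamics explores the whole unitary group, the reduced density matrix has exponentially small fluctuations governed by the GUE. Part of their motivation was the use of entanglement statistics to tell Clifford circuits from universal ones [3].

The Clifford group is a natural test of how far their ergodicity assumption can be weakened. It is a 3-design [4], so it reproduces the Haar mean and covariance exactly. Yet a fixed sub-system of a random stabiliser state is exactly totally mixed with probability tending to one. The T gate restores universality, and we ask how often it must be used.

Earlier answers concern moments. Of order $V$ non-Clifford gates are necessary and sufficient for fourth order quantities such as purity fluctuations [5]. Designs with a fixed additive error need a number of gates independent of $V$ [6], but such an error hides the fluctuations studied here. Designs with relative error are treated in [7]. The Pauli expectation values of Haar states are asymptotically Gaussian [8], and in random doped circuits their fourth moment saturates at $2.41V$ T gates [9,10].

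The closest work is that of Haug, Aolita and Kim [10]. From numerics and a linear growth ansatz, they estimated where each stabiliser Rényi entropy saturates in random doped circuits. Their estimate tends to $2V$ at Rényi index one, and thus anticipates our constant in that setting. For arbitrary circuits and a fixed sub-system, stabiliser nullity [11] only shows that about $V$ gates are needed. The stabiliser entropies known to be monotones, of index at least two [12], are not controlled by convergence in law.

In this letter we find the limit law in doped circuits, with its critical window and its dependence on the sub-system size. We also prove that no Clifford invariant ensemble of unitary circuits reaches the Haar law sooner, to leading order.

**Clifford invariant ensembles.—** Let $\rho$ be a random pure state of $V$ qubits and $\rho_v$ its restriction to the first $v$ qubits. Set $N=2^V$, $M=2^v$ and $B=V-v$. All limits are taken along sequences with $B\to\infty$, and $v$ may be fixed or grow. As in [2], the rescaled fluctuation is

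$$R_v=\sqrt{NM}\,\Big(\rho_v-\frac{\mathrm{Id}}{M}\Big).$$

Fix $k\geq1$ and a traceless hermitian $2^k\times2^k$ matrix $a$. For $v\ge k$, identify $a$ with $a\otimes|0\rangle\langle0|^{\otimes(v-k)}$, a corner of an $M\times M$ matrix, and put

$$W=\mathrm{Tr}\,(aR_v).$$

For Haar states, $W$ converges in law to $\mathcal N(0,\mathrm{Tr}\,a^2)$. When $v=k$, this statement for all $a$ means that $R_v$ converges to a traceless GUE matrix. When $v\to\infty$, it describes the finite corners of $R_v$.

A Pauli rotation is a gate $e^{-i\theta Q/2}$, with $Q$ a Pauli string. Up to a phase, the T gate is the case $Q=Z_1$, $\theta=\pi/4$.

**Theorem 1.** *Suppose that the law of $\rho$ is Clifford invariant. Suppose that each realisation can be prepared from $|0\cdots0\rangle$ by Clifford gates and at most $t$ Pauli rotations of arbitrary angles, possibly with ancillas that start and end in $|0\rangle$. If $W$ converges in law to $W_\infty$, then*

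$$\mathbb E[W_\infty^2]\le \mathrm{Tr}\,a^2\;\liminf\frac{t}{2B}. \tag{1}$$

*In particular, the Haar law for a single $a\neq0$ requires $t\ge(2-o(1))B$.*

Any circuit followed by a random Clifford gate gives an invariant ensemble. Some such hypothesis is needed, because any law for a fixed sub-system can be imitated on $2v$ qubits with a bounded number of rotations.

For the converse, fix $\theta\notin\frac\pi2\mathbb Z$ and write $c=\cos\theta$, $s=\sin\theta$. The doped circuit is the iterated product

$$|\psi_t\rangle=U_t\cdots U_1C_0|\psi_0\rangle,\qquad U_j=C_j\,e^{-i\theta Z_1/2}, \tag{2}$$

where the $C_j$ are independent uniform Clifford gates. Introduce independent variables $\ell_0,\ell_1,\dots$ as follows. For $j\geq1$, $\ell_j$ takes the values $0$, $-\log_2c^2$, $-\log_2s^2$ with probabilities $\frac12$, $\frac{c^2}2$, $\frac{s^2}2$. For $j=0$, draw a string $P$ with probability $\langle\psi_0|P|\psi_0\rangle^2/N$ and set $\ell_0=-\log_2\langle\psi_0|P|\psi_0\rangle^2$.

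**Theorem 2.** *For the circuit (2), with any sequence of initial pure states and any $t\to\infty$,*

$$\mathbb E[e^{iW}]-e^{-\sigma_V^2\mathrm{Tr}\,a^2/2}\longrightarrow0,\qquad \sigma_V^2:=\mathbb P[\ell_0+\ell_1+\cdots+\ell_t>B]. \tag{3}$$

For a stabiliser initial state $\ell_0=0$, and for T gates the other $\ell_j$ are fair bits. The central limit theorem then gives the following. (Bounded $t$ is covered by the proof of Theorem 1.)

**Corollary.** *Take T gates and $|\psi_0\rangle=|0\cdots0\rangle$. If $(t-2B)/\sqrt{2B}\to y\in[-\infty,\infty]$, then*

$$\lim\mathrm{law}\,W=\mathcal N\big(0,\Phi(y)\,\mathrm{Tr}\,a^2\big). \tag{4}$$

The constant 2 in Theorem 1 is therefore optimal. For a sub-system $v=fV$, with $0\leq f<1$, the threshold is $2(1-f)V$.

This transition is invisible in the variance of $W$, which has its Haar value for every $t$. The part missing from (4) is carried by rare events. Nor can (4) be derived by the cumulant expansion of [2]. Indeed, $\langle Z_1\rangle=\pm1$ with probability at least $3^{-t}/(N+1)$, namely when $Z_1$ commutes with every rotation axis in (9) below and stabilises $C_0|\psi_0\rangle$ up to sign. So for fixed $v$ and $t=O(V)$, all sufficiently high even moments of $\sqrt N\langle Z_1\rangle$ diverge.

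**The cost of fluctuations.—** We first fix notation. On $n$ qubits, with $d=2^n$, a *field* is a real function $x$ on signed Pauli strings with $x(-P)=-x(P)$. The field of a hermitian operator $A$ is $x(P)=\sqrt d\,\mathrm{Tr}(AP)$. A bar denotes the average of an even function over the $d^2$ strings. If $A\geq0$ has rank at most one and trace $\nu$, then

$$\overline{x^2}=\nu^2,\qquad x^2\le d\nu^2 .$$

We set $\chi(P,Q)=1$ if $P$ and $Q$ commute, and $\chi(P,Q)=-1$ otherwise.

Expand $a=2^{-k/2}\sum_{P\ne\mathrm{Id}}a_PP$, so that $\sum a_P^2=\mathrm{Tr}\,a^2$. For $w\geq k$ define

$$W_w(x)=2^{-(w-k)/2}\sum_{P,S}a_P\,x(P\otimes S), \tag{5}$$

where $S$ runs over the products of $Z$'s on qubits $k+1,\dots,w$. Then $W=W_v(x)$, with $x$ the field of $\rho$.

If a field has a Clifford invariant law, its values on non-identity strings are identically distributed. They are also uncorrelated, as one sees by conjugating with a string that commutes with exactly one of two given strings. Hence

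$$\mathbb E[W_w(x)^2]\le\frac{d^2}{d^2-1}\,\mathrm{Tr}\,a^2\;\mathbb E\big[\overline{x^2}\big]. \tag{6}$$

We now prove Theorem 1. For a pure state, $p(P)=\langle P\rangle^2/N$ is a probability distribution. Its Shannon entropy minus $V$ is the stabiliser entropy [9]

$$M_1=-\sum_Pp(P)\log_2\langle P\rangle^2 .$$

It vanishes on $|0\cdots0\rangle$, and it is unchanged by Clifford gates and by ancillas in $|0\rangle$. It is not a monotone in general [12], so we bound its growth gate by gate, as was done for operators in [13].

A rotation about $Q$ fixes $p(P)$ when $P$ commutes with $Q$. It groups the other strings into pairs $\{P,\pm iQP\}$ and preserves the weight of each pair. By the chain rule, the entropy grows by at most one bit times the total weight of these pairs. Purity determines that weight through the known self-duality of $p$ [14]:

$$\sum_Pp(P)\chi(P,Q)=\mathrm{Tr}(\rho Q\rho Q)=\langle Q\rangle^2 .$$

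The anticommuting strings thus have weight $(1-\langle Q\rangle^2)/2\leq1/2$, and

$$M_1\le t/2. \tag{7}$$

Let $x_<$ be the field of $\rho$ with all values such that $x^2>BM$ replaced by zero. Since $\overline{x^2}=1$, at most $N^2/(BM)$ strings are affected. The sum (5) has at most $2^kM$ terms, so Clifford invariance gives

$$\mathbb P[W\neq W_v(x_<)]\le 2^{k+1}/B\to0 .$$

Every remaining string satisfies $-\log_2\langle P\rangle^2\ge B-\log_2B$. All terms of $M_1$ are non-negative, so (7) implies

$$\overline{x_<^2}=p\{P:x(P)^2\le BM\}\le\frac{t}{2(B-\log_2B)}. \tag{8}$$

The variable $W_v(x_<)$ also converges in law to $W_\infty$. Eq. (6) and Fatou's lemma now give (1). ∎

**Fluctuations in doped circuits.—** The proof of Theorem 2 separates two mechanisms. The whole circuit determines how much of $\overline{x^2}$ is carried by values of order one. The last few gates make those values Gaussian.

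The law of $\psi_j$ is Clifford invariant. One step of (2) is therefore equivalent in law to a rotation about an independent axis $Q$, uniform among the signed non-identity strings. It acts on fields by the orthogonal map

$$(\mathcal T_Qx)(P)=\begin{cases}x(P),&\chi(P,Q)=1,\\ c\,x(P)+s\,x(iQP),&\chi(P,Q)=-1.\end{cases} \tag{9}$$

It suffices to treat $t\le V^2$. Indeed, a statement for all sequences of initial states is uniform in the initial state. For larger $t$ we may thus condition on the state before the last $V^2$ steps, and both the original and the conditional $\sigma_V^2$ tend to one. By passing to subsequences, we may also assume that $v$ is constant or tends to infinity.

Fix $m$, and let $Q_1,\dots,Q_m$ be the last $m$ axes. If $v$ is constant, put $w=v$. Otherwise fix $w>m+k$ and draw these axes among the strings acting trivially on qubits $w+1,\dots,v$. Section D of the Supplementary Material shows that this changes the law of $W$ by at most $2^{m+k+1-w}+o(1)$ in total variation.

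We can then project those qubits before applying the last $m$ gates. Let $x$ be the field of

$$A=2^{v-w}\,\langle0^{v-w}|\psi_{t-m}\rangle\langle\psi_{t-m}|0^{v-w}\rangle ,$$

an operator on $n=B+w$ qubits with a Clifford invariant law. Each projection replaces $x(P)$ by $(x(P\otimes\mathrm{Id})+x(P\otimes Z))/\sqrt2$, so that

$$W=W_w(\mathcal T_{Q_m}\cdots\mathcal T_{Q_1}x). \tag{10}$$

For $L>K\ge16$, split $x=x^{(1)}+x^{(2)}+x^{(3)}$ according to whether $|x|\le K$, $K<|x|\le L$ or $|x|>L$. Each part has a Clifford invariant law. Section B proves that $\mathbb E[\overline{x^2}]$ is bounded by an absolute constant and that

$$\limsup\mathbb E\,\Big|\overline{(x^{(1)})^2}-\sigma_V^2\Big|\le\frac{c_\theta}K,\qquad \limsup\mathbb E\,\overline{(x^{(2)})^2}\le\frac{c_\theta}K, \tag{11}$$

where $c_\theta$ depends only on $\theta$.

Section C treats a deterministic field $h$ with $|h|\le K$. Let $h_m$ be obtained from it by a uniform Clifford conjugation followed by $m$ random maps (9). Then

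$$\epsilon_m(K):=\sup_{w\ge k}\,\limsup_{n\to\infty}\,\sup_{h}\Big|\mathbb E\,e^{iW_w(h_m)}-e^{-\overline{h^2}\,\mathrm{Tr}\,a^2/2}\Big|\xrightarrow[m\to\infty]{}0. \tag{12}$$

Now insert the three parts of $x$ into the linear expression (10).

- Given the axes, (10) involves at most $2^m4^w$ values of $x$, all at non-identity strings. By Chebyshev's inequality, $x^{(3)}$ contributes with probability $O(2^m4^w/L^2)$.
- By (6) and (11), the contribution of $x^{(2)}$ has second moment $O(1/K)+o(1)$.
- To $x^{(1)}$ we apply (12), conditionally on its Clifford orbit, and then (11).

The upper limit of the modulus of the difference in (3) is therefore at most

$$\epsilon_m(K)+O(K^{-1/2})+O(2^m4^w/L^2)+2^{m+k+2-w},$$

with implied constants depending only on $a$ and $\theta$. The last term is absent when $v$ is constant. Send $L\to\infty$, then $w\to\infty$ if $v\to\infty$, then $m\to\infty$, and finally $K\to\infty$. ∎

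**Conclusion.—** The GUE law of [2] holds for states very far from Haar distributed. Among Clifford invariant ensembles prepared by unitary circuits, it costs two T gates per bath qubit to leading order, and random circuits are optimal.

Three questions remain open. Below threshold, the fluctuations vanish in random circuits, whereas for arbitrary circuits we only bound the limiting variance by (1). The lower bound does not cover measurements with feed-forward. Finally, for extensive sub-systems our results concern finitely many matrix elements and do not determine the level spacing statistics studied in [3].

---

# Supplementary Material

### A- Two facts about Pauli strings

Rank and linear independence of strings refer to their images in $\mathbb F_2^{2n}$. The first fact is Witt's theorem: two linearly independent tuples of signed strings with the same commutation signs are conjugate under a Clifford gate. The signs of the strings are adjusted by a Pauli conjugation.

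The second is a cancellation bound. Write $Q\circ P=QP$ if the strings commute and $Q\circ P=iQP$ otherwise. For fields $F,G$ and $\eta=\pm1$, put

$$J_\eta(Q)=\frac1{d^2}\sum_{P:\,\chi(P,Q)=\eta}F(P)\,G(Q\circ P).$$

Then

$$\overline{J_\eta^2}\le\frac1d\;\overline{F^2}\;\overline{G^2}. \tag{13}$$

To see this, let $\tau=\mathrm{Tr}/d$ and $\hat F=\sum_PF(P)P$, and define $\hat G$ likewise. Then

$$d^2J_+(Q)=\tfrac12\tau\big(Q\{\hat F,\hat G\}\big),\qquad d^2J_-(Q)=\tfrac i2\tau\big(Q[\hat F,\hat G]\big).$$

The strings are orthonormal for $\tau$, so

$$d^4\sum_QJ_\eta(Q)^2\le\tau(|\hat F\hat G|^2)\le\|\hat F\|^2\,\tau(\hat G^2)\le d\,\tau(\hat F^2)\tau(\hat G^2)=d^5\,\overline{F^2}\;\overline{G^2}.$$

This is (13).

### B- The variance carried by bounded values

The map (9) rotates pairs of coordinates, as collisions do in Kac's model of a gas. We linearise the corresponding Fourier equation, using the weight $\xi^{-2}$ familiar from kinetic theory [15].

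Let $x$ be the field of an operator $A\geq0$ of rank at most one and trace $\nu$. For $\xi\ne0$ set

$$u(\xi)=\overline{1-\cos\xi x},\qquad \mathcal E(\xi)=\frac{2u(\xi)}{\xi^2}=\overline{x^2g(\xi x)},\qquad g(y)=\Big(\frac{\sin (y/2)}{y/2}\Big)^2 .$$

*One step.* Let $\lambda^2+\mu^2=1$ and $\eta=\pm1$, and let $Q$ be a uniform axis. We claim that

$$\frac2{d^2}\sum_{P:\,\chi(P,Q)=\eta}\Big[1-\cos\xi\big(\lambda x(P)+\mu x(Q\circ P)\big)\Big]=u(\lambda\xi)+u(\mu\xi)+\mathrm{err}, \tag{14}$$

where $\mathbb E|\mathrm{err}|=O(\nu^2\xi^2d^{-1/2}+\nu^4\xi^4)$ with an absolute constant.

Put $f=1-\cos\lambda\xi x$ and $f'=1-\cos\mu\xi x$. These functions are non-negative, with mean at most $\nu^2\xi^2/2$ and maximum at most $d\nu^2\xi^2/2$. The summand in (14) equals

$$f(P)+f'(Q\circ P)-f(P)f'(Q\circ P)+\sin\big(\lambda\xi x(P)\big)\sin\big(\mu\xi x(Q\circ P)\big).$$

The first term contributes $u(\lambda\xi)+\eta\,\overline{f\chi(\cdot,Q)}$. By Parseval's identity,

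$$\sum_Q\Big(\overline{f\chi(\cdot,Q)}\Big)^2=\overline{f^2}\le d\nu^4\xi^4/4 .$$

Since $Q$ is uniform on $d^2-1$ strings, the correction is $O(\nu^2\xi^2d^{-1/2})$ in mean. The second term is treated in the same way, because $P\mapsto Q\circ P$ permutes the strings in the sum up to sign. The third has mean modulus $O(\bar f\,\bar{f'})=O(\nu^4\xi^4)$. The fourth is $O(\nu^2\xi^2d^{-1/2})$ in mean, by (13). This proves (14).

For a rotation, apply (14) with $(\eta,\lambda,\mu)=(1,1,0)$ and $(-1,c,s)$. For a projection preceded by a uniform Clifford gate, apply it with $(1,2^{-1/2},2^{-1/2})$. The new function $\mathcal E'$ is then

$$\mathcal E'(\xi)=\begin{cases}\frac12\mathcal E(\xi)+\frac{c^2}2\mathcal E(c\xi)+\frac{s^2}2\mathcal E(s\xi)&\text{for a rotation},\\[2pt] \mathcal E(\xi/\sqrt2)&\text{for a projection},\end{cases} \tag{15}$$

up to an error of mean modulus $O(\nu^2d^{-1/2}+\nu^4\xi^2)$. The first line is the average of $\mathcal E(2^{-\ell_1/2}\xi)$ over $\ell_1$.

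*Iteration.* The operator $A$ of the main text results from $t-m$ rotations and $v-w$ projections. At each stage its law is Clifford invariant on the remaining qubits. We may therefore insert an independent uniform Clifford gate before each projection.

Rotations preserve $\nu=1$. A projection multiplies $\nu$ by $1+\langle Q\rangle$, where $\langle Q\rangle\in[-1,1]$ is symmetric with variance $1/(d+1)$. It thus multiplies $\mathbb E[\nu^4]$ by at most $1+7/d$. The successive dimensions are distinct powers of two, so $\mathbb E[\nu^4]\le e^7$ throughout. In particular $\mathbb E[\overline{x^2}]$ is bounded.

The two linear maps in (15) are positive and fix constants. They send $\xi^2$ to at most $\gamma\xi^2$, where

$$\gamma=(1+c^4+s^4)/2<1 .$$

An error made $j$ steps before the end therefore contributes $O(d^{-1/2}+\gamma^j\xi^2)$ in mean. The total error is

$$O\big(tN^{-1/2}+2^{-B/2}+\xi^2/(1-\gamma)\big),$$

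and its first two terms tend to zero because $t\le V^2$.

Initially, $\mathcal E(\xi)=\mathbb E\,g(\xi2^{(V-\ell_0)/2})$. The iterated main term is thus

$$\mathbb E\,g\big(\xi\,2^{(B+w-\ell_0-\cdots-\ell_{t-m})/2}\big).$$

The variables $\ell_1,\ell_2,\dots$ are bounded and non-degenerate. By the central limit theorem, $\ell_0+\cdots+\ell_t$ has vanishing probability to lie in an interval of fixed length, uniformly in the position of the interval. Moreover $0\le g\le1$, $g(0)=1$ and $g(\infty)=0$. For fixed $\xi,m,w$, the main term is therefore $\sigma_V^2+o(1)$. Hence, for every fixed $\xi>0$,

$$\limsup\mathbb E\,|\mathcal E(\xi)-\sigma_V^2|\le c'_\theta\,\xi^2, \tag{16}$$

with $c'_\theta$ depending only on $\theta$.

*Sharp cutoffs.* The identity $g(y)=g(y/2)\cos^2(y/4)$ shows that $g(2^{-j}y)\ge g(y)$ for every integer $j\geq0$. Take $\xi=K^{-1/2}$. For $|x|>K$ we have $g(\xi x)\le4/K\le1/4$. For $j$ large enough we have $g(2^{-j}\xi x)\ge3/4$ whenever $|x|\le L$. Thus

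$$\overline{x^2\,\mathbf 1_{K<|x|\le L}}\le2\big(\mathcal E(2^{-j}\xi)-\mathcal E(\xi)\big),$$

and (16) gives the second bound in (11).

Next take $\xi=K^{-2}$. From $1-g(y)\le y^2/12$ and $g(y)\le4/y^2$ we get

$$|g(\xi x)-\mathbf 1_{|x|\le K}|\le4K^{-2}+\mathbf 1_{K<|x|\le K^3}.$$

Multiply by $x^2$ and average. Eq. (16) and the second bound in (11), with $L=K^3$, give the first bound in (11).

### C- Bounded fields become Gaussian

We prove (12). Self-orthogonal codes govern Clifford moments [14], and the damping of non-Gaussian terms by a non-Clifford gate is the mechanism of [6]. We need it for arbitrary bounded fields, uniformly in $w$, and give a direct proof.

Let $z$ be a field with independent centred Gaussian values of variance $\overline{h^2}$. Its law is invariant under Clifford gates and under each $\mathcal T_Q$. For a tuple $\mathbf P=(P_1,\dots,P_r)$ of signed non-identity strings, set

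$$\delta_m(\mathbf P)=\mathbb E\prod_ih_m(P_i)-\mathbb E\prod_iz(P_i).$$

The law of $h_m$ is Clifford invariant, and $|h_m|\le2^{m/2}K$ and $\overline{h_m^2}=\overline{h^2}$. Below, $o(1)$ refers to $n\to\infty$ at fixed $r,m,K$, uniformly in $h$ and $\mathbf P$.

To a string $Q$ associate the word $\alpha\in\mathbb F_2^r$ marking the $P_i$ that anticommute with $Q$. These words form a linear code $D$, whose dimension is the rank of $\mathbf P$. The dual code $D^\perp$ consists of the linear relations among the $P_i$. No coordinate vanishes identically on $D$.

*Step 1: if $D\not\subset D^\perp$, then $\delta_m=o(1)$.* The Gaussian moment is zero. Indeed, it vanishes unless the $P_i$ coincide in pairs up to sign, which would force $D\subset D^\perp$. If $D$ contains a word of odd weight, conjugation by the corresponding string shows that the moment of $h_m$ is also zero.

Otherwise choose $\alpha,\beta\in D$ with $\alpha\cdot\beta=1$. Both have even weight. Take independent uniform signed strings $Q,Q'$, conditioned to commute with each other and with all the $P_i$. The conditioning event has probability at least $2^{-2r-1}$. Put

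$$\tilde P_i=P_i\,Q^{\alpha_i}Q'^{\beta_i}.$$

With probability $1-o(1)$, the strings $Q,Q'$ are linearly independent modulo the span of $\mathbf P$. The tuple $\tilde{\mathbf P}$ then has the same commutation signs and the same relations as $\mathbf P$, including their phases, because $\alpha,\beta\in D$. By Witt's theorem the two tuples are conjugate, so their moments agree.

Now fix $h_m$, and group the factors of $\prod_ih_m(\tilde P_i)$ according to the value of $(\alpha_i,\beta_i)$. The product becomes a bounded constant times $F(Q)G(Q')H(QQ')$. We include in each of $F,G,H$ the indicator that its argument commutes with all the $P_i$. The classes $(1,0)$, $(0,1)$ and $(1,1)$ all have odd size, so $F,G,H$ are bounded fields. By (13) and Cauchy–Schwarz, the average over $Q,Q'$ is $O(d^{-1/2})$.

*Step 2: if $D$ is spanned by disjoint words of weight two, then $\delta_m=o(1)$.* Here $\mathbf P$ consists of $r/2$ independent strings, each appearing twice up to sign. By Witt's theorem, its moment is, up to this sign, the expected average of $\prod_{i\le r/2}h_m(P'_i)^2$ over independent tuples with prescribed commutation signs. Dependent tuples form a fraction $o(1)$ and may be included.

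Expand the constraint $\prod_{i<j}(1\pm\chi(P'_i,P'_j))/2$. Every non-constant term contains some factor $\chi(P'_i,P'_j)$. Freeze the other strings. The $d^2\times d^2$ matrix $\chi$ has norm $d$, so the term averages to $O(1/d)$. The same expansion applies to the normalisation. The average is thus $(\overline{h^2})^{r/2}+o(1)$, as for $z$.

*Step 3: contraction for the other codes.* Let the next axis $Q$ have word $\alpha$, which is uniform on $D$ up to $o(1)$. Eq. (9) and the invariance of $z$ give

$$\delta_{m+1}(\mathbf P)=\mathbb E_Q\sum_{\beta\le\alpha}c^{|\alpha|-|\beta|}s^{|\beta|}\,\delta_m(\mathbf P^\beta),\qquad P^\beta_j=(iQ)^{\beta_j}P_j, \tag{17}$$

where $\beta\le\alpha$ means inclusion of supports. With probability $1-o(1)$, $Q$ lies outside the span of $\mathbf P$. The code of $\mathbf P^\beta$ is then $D+\mathbb F_2\beta$. So the rank is unchanged if $\beta\in D$, and grows by one otherwise.

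Suppose $D\subset D^\perp$. For $\alpha\in D$ let $D_\alpha=\{\beta\in D:\beta\le\alpha\}$. We claim that

$$\sum_{\beta\in D_\alpha}|c|^{|\alpha|-|\beta|}|s|^{|\beta|}\le1. \tag{18}$$

Choose $I\subset\mathrm{supp}\,\alpha$ such that restriction to $I$ maps $D_\alpha$ bijectively onto $\mathbb F_2^I$, and put $I'=\mathrm{supp}\,\alpha\setminus I$. Restriction to $I'$ is also injective. Indeed, a word of $D_\alpha$ supported in $I$ is orthogonal to all of $\mathbb F_2^I$, and so vanishes. Each term in (18) is a product of a factor on $I$ and a factor on $I'$. The squares of each family of factors sum to at most one, since $c^2+s^2=1$. Cauchy–Schwarz proves (18).

The non-zero words of minimal support span $D$. If they all have weight two, self-orthogonality makes them disjoint, and Step 2 applies. Otherwise one of them has weight at least four. For that word $D_\alpha=\{0,\alpha\}$, and the sum (18) is $|c|^{|\alpha|}+|s|^{|\alpha|}<1$. There are finitely many codes of length $r$. So outside Steps 1 and 2, the average of (18) over $\alpha\in D$ is at most some $\kappa=\kappa(r,\theta)<1$.

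Let $\Delta_m(q)=\limsup_n\sup|\delta_m(\mathbf P)|$, where the supremum is over $h$ and over tuples of rank $q$. It is finite, and by Step 1 it vanishes for $q>r/2$. Steps 1 and 2 together with (17) give

$$\Delta_{m+1}(q)\le\kappa\,\Delta_m(q)+2^{r/2}\Delta_m(q+1).$$

By downward induction on $q$, we obtain $\Delta_m(q)\to0$ as $m\to\infty$.

*Step 4: uniformity in $w$.* Expand the $r$-th power of (5). As $n\to\infty$, only tuples of rank at most $r/2$ contribute to the difference of moments. Their components $S_1,\dots,S_r$ span a space of dimension at most $r/2$. There are $O_r(2^{(w-k)r/2})$ such choices, which cancels the normalisation in (5). Hence

$$\limsup_n\sup_h\big|\mathbb E\,W_w(h_m)^r-\mathbb E\,W_w(z)^r\big|\le O_{r,a}(1)\max_q\Delta_m(q),$$

uniformly in $w$.

The variable $W_w(z)$ is Gaussian with variance $\overline{h^2}\,\mathrm{Tr}\,a^2\le K^2\mathrm{Tr}\,a^2$. For real variables $X,X'$ and even $R$, Taylor's formula gives

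$$|\mathbb Ee^{iX}-\mathbb Ee^{iX'}|\le\sum_{r\le R}\frac{|\mathbb EX^r-\mathbb EX'^r|}{r!}+\frac{2\,\mathbb EX'^R}{R!}.$$

Apply this to $X=W_w(h_m)$ and $X'=W_w(z)$. Letting $m\to\infty$ and then $R\to\infty$ proves (12).

### D- Growing sub-systems

It remains to compare two laws for the last $m$ axes when $v\to\infty$. In the first they are uniform on all qubits. In the second they are uniform on the qubits outside $w+1,\dots,v$. In both cases they are independent of $\psi_{t-m}$, whose law is Clifford invariant.

Let $\Gamma$ be the table of commutation signs among $Q_1,\dots,Q_m$ and $X_1,Z_1,\dots,X_k,Z_k$. Under both laws, the signs that involve an axis are independent and uniform up to $o(1)$ in total variation, because $B\to\infty$.

Call the axes *good* if their $m\times(v-k)$ anticommutation matrix with $Z_{k+1},\dots,Z_v$ has rank $m$. Under both laws, the first $w-k$ columns are uniform up to $o(1)$. A union bound over non-zero combinations of rows shows that the axes fail to be good with probability at most $2^{m+k-w}+o(1)$.

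For good axes, the group generated by $Z_{k+1},\dots,Z_v$ has a basis $S_1,\dots,S_{v-k}$ in which $S_i$ anticommutes with $Q_j$ exactly when $i=j$. The tuple

$$(X_1,Z_1,\dots,X_k,Z_k;\;Q_1,\dots,Q_m;\;S_1,\dots,S_{v-k})$$

is linearly independent, since commutation with $S_j$ excludes $Q_j$ from any relation. All its commutation signs are determined by $\Gamma$.

Moreover $|0\rangle\langle0|^{\otimes(v-k)}=\prod_i(\mathrm{Id}+S_i)/2$. So $W$ is the expectation in $\psi_{t-m}$ of a fixed polynomial in this tuple. By Witt's theorem and Clifford invariance, the law of $W$ given good axes depends only on $\Gamma$, and in the same way in both models. The two laws of $W$ therefore differ by at most $2^{m+k+1-w}+o(1)$ in total variation, as used in the main text.
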